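# Single-Machine Tardiness Scheduling with One Unsafe Job: Decomposition and Strong NP-Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much uncertainty Lawler's pseudo-polynomial method for the single-machine total tardiness problem can tolerate. All jobs have unit weight, the sequence is fixed in advance, and only one job has a random processing time. For the jobs behind this one, Lawler's decomposition holds with respect to some fixed order of the jobs if and only if the random time is constant or shifted exponential. In the exponential case we obtain a pseudo-polynomial algorithm, which also chooses the position of the random job. In contrast, the problem is strongly NP-hard for every fixed nonconstant distribution with finitely many rational values and probabilities. The same is true of bounded distributions satisfying mild regularity and computability conditions, such as the uniform distribution. It follows that minimizing the average tardiness over two scenarios, and minimizing the deterministic sum of squared tardiness values, are strongly NP-hard even without weights.

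**Keywords.** Stochastic scheduling, single-machine tardiness problem, decomposition, dynamic programming, computational complexity.

## 1 Introduction

In the *single machine total tardiness problem* (SMTTP), jobs with processing times $p_j$ and due dates $d_j$ are to be ordered so that the sum of their tardiness values is minimal. The problem is NP-hard [4], but only in the ordinary sense. Lawler's decomposition theorem yields a pseudo-polynomial algorithm [9] and a fully polynomial approximation scheme [10].

Gutjahr, Hellmayr and Pflug [7] study the stochastic version (SSMTTP). Processing times are independent random variables, the sequence is fixed in advance, and the expected tardiness is minimized. They distinguish "safe" from "unsafe" jobs, and they strengthen their lower bounds by *inner sampling*, which means minimizing the average cost over $n$ sampled scenarios. They trace the difficulty of the SSMTTP to its deterministic special case, and they resort to complete enumeration as soon as $n>1$. Without weights, however, the deterministic case is tractable for data of moderate size. This raises a question: *how many unsafe jobs does it take to destroy Lawler's method?*

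We consider the smallest amount of uncertainty. Jobs $1,\dots,k$ are *safe*, with deterministic processing times $p_j>0$. Job $0$ is *unsafe*, with a processing time $Z\ge0$ of finite mean. All weights equal one, and all due dates are nonnegative. For a schedule $x$, let $c_j$ be the total length of the safe jobs up to and including $j$, and let $s$ be the starting time of job $0$. With $\varphi(u)=\mathbf E[u+Z]^+$, the problem is to minimize

$$F(x)=\varphi(s-d_0)+\sum_{j\text{ before }0}[c_j-d_j]^+ +\sum_{j\text{ after }0}\varphi(c_j-d_j). \tag{1}$$

It turns out that one unsafe job is usually enough, but that the exponential distribution is an exception.

- For the jobs behind job $0$, a decomposition of Lawler's type exists exactly when $Z$ is constant or shifted exponential (Theorem 3.2).
- For shifted exponential $Z$ and integer $p_j$, problem (1) can be solved in pseudo-polynomial time (Theorem 4.1).
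- For every fixed $Z$ in the two classes of bounded distributions of Definition 5.1, problem (1) is strongly NP-hard (Theorem 5.1). These classes contain the fair coin, the uniform distributions used in the experiments of [7], and truncated exponential distributions.

The closest complexity results known to us are the following. Kasperski and Zieliński [8] study tardiness under lists of scenarios. They prove strong NP-hardness for uncertain due dates and for risk criteria. For the expectation criterion with uncertain processing times, their table records the NP-hardness inherited from the SMTTP. Chen and Yuan [2] show that the SMTTP becomes strongly NP-hard if deadlines are added. Moseley et al. [11] separate a stochastic scheduling problem from its deterministic counterpart, using many random jobs on parallel machines. On the algorithmic side, Emmons [5] extends precedence rules in part to convex functions of tardiness, and Rothkopf [12] gives an index rule for purely exponential costs. We know of no earlier decomposition theorem for a random processing time.

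The paper is organized as follows. Section 2 recalls Lawler's theorem. Section 3 determines the distributions that preserve it, and section 4 derives the algorithm. Section 5 contains the hardness result and its consequences.

## 2 Lawler's Decomposition

**Theorem 2.1** (Lawler [9]). Consider an SMTTP with distinct processing times and any starting time. Order the jobs by due date, breaking ties by processing time. Then there is an optimal sequence in which every predecessor of the longest job comes earlier in this order than every successor.

Thus there are only linearly many candidates for the set of predecessors of the longest job, and the two resulting subproblems are of the same kind. Under uncertainty, the due date order need not be the right one, so we allow any order.

**Definition 2.1.** $Z$ is called *decomposable* if there is a total order $\prec$ on the pairs $(p,d)$ with the following property. Let $t\ge0$, and let $J$ be a finite set of safe jobs of distinct lengths, to be processed from time $t+Z$ on. Then some optimal sequence of $J$ satisfies $i\prec j$ for every predecessor $i$ and every successor $j$ of the longest job.

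In this setting we count $c_j$ from $t$, so that job $j$ costs $\varphi(c_j-d_j)$. The function $\varphi$ is convex, nondecreasing and 1-Lipschitz. Its left derivative is the left-continuous function

$$g(u)=\mathbb P(Z>-u).$$

**Example.** Let $Z$ be $0$ or $100$, each with probability $1/2$.

| Job | 1 | 2 | 3 |
|---|---|---|---|
| Processing time | 4 | 3 | 7 |
| Due date | 150 | 200 | 100 |

For $t=50$ the costs are linear in the relevant range, with slopes $\frac12,0,\frac12$. By Smith's ratio rule [13], the unique optimum is $(1,3,2)$. For $t=100$ the slopes are $\frac12,\frac12,1$, and the unique optimum is $(2,3,1)$. Hence $Z$ is not decomposable.

## 3 Distributions That Preserve the Decomposition

Let $Z=a+\mu X$, where $a\ge0$, $\mu>0$, and $X$ is exponential with mean one. We define the *modified due date*

$$\hat d_j=d_j+\mu\ln(1-e^{-p_j/\mu}).$$

This is Rothkopf's index for a purely exponential cost. Our cost is exponential only up to the point where the job is certainly late, and linear afterwards. The next theorem shows that the index nevertheless governs the decomposition.

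**Theorem 3.1.** Let $Z=a+\mu X$, and let a set of safe jobs be sequenced optimally from time $t+Z$ on. Suppose that job $\ell$ is strictly longer than all the others, and put

$$\theta=\max(d_\ell,\,c_\ell+a)+\mu\ln(1-e^{-p_\ell/\mu}).$$

Then $\hat d_j\le\theta$ for every predecessor $j$ of $\ell$, and $\hat d_j\ge\theta$ for every successor.

**Proof.** By shifting and rescaling time, we may assume $a=0$, $\mu=1$ and $c_\ell=0$. The cost of job $j$ then has derivative $g_j(u)=\min(1,e^{u-d_j})$ at completion time $u$. Since $g_j(u+h)\le e^hg_j(u)$ for $h\ge0$,

$$\begin{aligned}&\text{delaying } j \text{ by } h \text{ costs at most } (e^h-1)\,g_j(c_j),\\ &\text{advancing } j \text{ by } h \text{ saves at least } (1-e^{-h})\,g_j(c_j).\end{aligned}\tag{2}$$

Write $L=p_\ell$, $\lambda=g_\ell(0)\le1$ and $\rho=e^{-\theta}=\lambda/(1-e^{-L})$.

(a) *Predecessors.* We show by backward induction that $\ell$ and all its predecessors satisfy

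$$g_j(c_j)\ge\rho\,(e^{c_j}-e^{c_j-p_j}). \tag{3}$$

As $g_j(c_j)\le e^{c_j-d_j}$, this gives $e^{-d_j}\ge\rho(1-e^{-p_j})$, which is the assertion $\hat d_j\le\theta$.

For $j=\ell$, (3) is an equality. Let $j$ be a predecessor. If $c_j\ge d_j$, the left side of (3) is $1$, and the right side is at most $\rho(1-e^{-L})\le1$.

If $c_j<d_j$, move $j$ directly behind $\ell$. Its cost grows by at most $e^{-d_j}(1-e^{c_j})$. The jobs that filled $[c_j,0]$ advance by $p_j$. By (2) and the induction hypothesis, they save at least $(1-e^{-p_j})\rho(1-e^{c_j})$. Optimality therefore yields $e^{-d_j}\ge\rho(1-e^{-p_j})$, and multiplication by $e^{c_j}$ gives (3).

(b) *Successors.* Suppose that a successor $i$ has $\hat d_i<\theta$. Put $p=p_i$ and

$$\alpha=\frac{1-e^{-p}}{1-e^{-L}}\in(0,1).$$

The supposition means $e^{-d_i}>\alpha\lambda$. Hence

$$g_i(u)\ge\min(1,\alpha\lambda e^u)\ \text{ for all } u,\qquad g_\ell(u)=\min(1,\lambda e^u)\ \text{ for } u\ge0, \tag{4}$$

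and the first inequality is strict for $u\le0$.

We compare two moves: inserting $i$ directly before $\ell$, and interchanging $i$ and $\ell$. After either move, $i$ ends at time $p-L$ and saves $W=\int_{p-L}^{c_i}g_i$. Let $\Lambda$ be the sum of $g_j(c_j)$ over the jobs strictly between $\ell$ and $i$. By (2), the changes of the total cost satisfy

$$\Delta_1\le\int_0^pg_\ell+(e^p-1)\Lambda-W,\qquad \Delta_2\le\int_0^{c_i}g_\ell-(1-e^{p-L})\Lambda-W.$$

Because $(1-\alpha)(e^p-1)=\alpha(1-e^{p-L})$, the quantity $\Lambda$ cancels in the following combination:

$$(1-\alpha)\Delta_1+\alpha\Delta_2\le\Big(\int_0^pg_\ell-\int_{p-L}^pg_i\Big)+\int_p^{c_i}(\alpha g_\ell-g_i).$$

The last integral is nonpositive by (4). Using $\alpha(e^p-e^{p-L})=e^p-1$, we also obtain

$$\begin{aligned}\int_{p-L}^pg_i&>\int_{p-L}^p\alpha\lambda e^u\,du-\int_0^p[\alpha\lambda e^u-1]^+du\\&\ge\int_0^p\lambda e^u\,du-\int_0^p[\lambda e^u-1]^+du=\int_0^pg_\ell .\end{aligned}$$

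So one of the two moves strictly improves the sequence, a contradiction. □

**Theorem 3.2.** $Z$ is decomposable if and only if it is constant or shifted exponential.

**Proof.** Constant $Z$ is covered by Theorem 2.1. For shifted exponential $Z$, order the jobs by $\hat d_j$, breaking ties by $p_j$. Replace $d_j$ by $d_j+\varepsilon p_j$. For small $\varepsilon>0$, the modified due dates become distinct and follow this order, and every optimum of the perturbed instance is an optimum of the original one. Now apply Theorem 3.1.

Conversely, let $Z$ be decomposable and nonconstant. Let $a<b\le\infty$ be its essential infimum and supremum. Then $0<g<1$ on $I=(-b,-a)$, with $g=0$ to the left of $I$ and $g=1$ on $(-a,\infty)$. We claim that

$$\frac{g(u-h)}{g(u)}\ge\frac{g(v-h)}{g(v)}\qquad\text{whenever } h>0,\ g(u)>0,\ v\in I. \tag{5}$$

Suppose not. By left continuity, we may assume that $g$ is continuous at $u,v,u-h,v-h$. Choose $\beta\in(0,1)$ strictly between the two ratios, and $d>|u|+|v|$. Consider three jobs:

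$$(p_1,d_1)=(\varepsilon,d),\qquad(p_2,d_2)=(\beta\varepsilon,d+h),\qquad(p_3,d_3)=(\varepsilon/\gamma,0).$$

Here $0<\gamma<1$, so job 3 is the longest. Let $t=d+z$ with $z\in\{u,v\}$. Up to a constant and an error $o(\varepsilon)$, the cost is $\sum w_j(c_j-t)$ with $w=(g(z),g(z-h),1)$. The ratios $w_j/p_j$ are proportional to

$$g(z),\qquad g(z-h)/\beta,\qquad\gamma .$$

For $z=u$, the second number is smaller than the first, which is at most $1$. For $z=v$, it is larger than the first, which is less than $1$. In each case we can choose $\gamma\in(0,1)$ strictly between them. By Smith's rule, for small $\varepsilon$ the unique optima are $(1,3,2)$ and $(2,3,1)$, respectively. This requires both $1\prec2$ and $2\prec1$, which proves (5).

By (5), $g(v-h)=r(h)g(v)$ on $I$ for some nonincreasing function $r$. Since $r(h)>0$ for small $h$, the interval $I$ is unbounded below. It follows that $r(h+h')=r(h)r(h')$. As $g$ tends to zero at $-\infty$, we get $r(h)=e^{-h/\mu}$ with $0<\mu<\infty$. Thus $g(v)=q\,e^{(v+a)/\mu}$ on $I$, with $0<q\le1$. Letting $u$ decrease to $-a$ in (5) gives $q\ge1$. So $Z-a$ is exponential. □

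## 4 An Algorithm for One Exponential Job

We return to problem (1), with $Z=a+\mu X$ and integers $p_j$. Put $P=\sum p_j$. Now the position of job $0$ must also be chosen. The jobs before it obey the order of the $d_j$, and those behind it the order of the $\hat d_j$. The two orders can be reconciled once certain jobs are set aside.

Given $s$, call a safe job *urgent* if $d_j<s$, and *slack* otherwise. Let $\prec_s$ list first the urgent jobs by $(d_j,j)$, and then the slack jobs by $(\hat d_j,j)$, both lexicographically. Lengths are compared by $(p_j,j)$.

**Lemma 4.1.** Some optimal schedule has the form (head, pool, $0$, tail) with the following properties, where $s$ is the starting time of job $0$.

(i) The head consists of urgent jobs, and the pool of slack jobs.

(ii) In every contiguous block of the sequence (head, tail), each predecessor of the longest job comes before each of its successors in $\prec_s$.

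**Proof.** For $j\ge1$, replace $p_j$ by $p_j+j\varepsilon^2$ and $d_j$ by $d_j+j\varepsilon$. For small $\varepsilon>0$, this creates no new optimal schedule, preserves urgency in every schedule, and resolves all ties as prescribed. So we may assume that the lengths, the due dates and the modified due dates of the safe jobs are distinct, and that no such due date equals $s$.

Choose an optimal schedule with the fewest pairs of safe jobs out of due date order. Let $\ell$ be a safe job before job $0$, and put $m=\max(d_\ell,c_\ell)$. We adapt the two exchange arguments of [5, 9].

(a) *Every predecessor $j$ of $\ell$ has $d_j\le m$.* Otherwise, move the predecessor with the largest due date directly behind $\ell$. It remains on time, no other job is delayed, and the number of inversions decreases.

(b) *Every shorter safe successor $j$ of $\ell$ has $d_j\ge m$.* Otherwise, interchange $j$ and $\ell$. Fix the value of $Z$, and let $C>c_\ell$ be the old completion time of $j$. Its new completion time is $c'=c_\ell-p_\ell+p_j<c_\ell$. The jobs in between finish earlier. Job $\ell$ loses $[C-m]^+$, and job $j$ gains $[C-\max(d_j,c')]^+$, which is at least as much. If $d_j<d_\ell$, the number of inversions decreases. If $d_j>d_\ell$, then $m=c_\ell<C$, and the gain is strictly larger than the loss. Both cases are contradictions.

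If $\ell$ is urgent, then $m\le s$, so by (a) all its predecessors are urgent. This proves (i).

For (ii), let $\ell$ be the longest job of a block. If $\ell$ is in the head, the assertion follows from (i), (a) and (b). If $\ell$ is in the tail, apply Theorem 3.1 to the part of the block lying in the tail, which is sequenced optimally. An urgent job $j$ of this part has $d_j<s<c_\ell$ and $p_j<p_\ell$, and hence $\hat d_j<\theta$. So the successors of $\ell$ in the block are slack and have $\hat d_j\ge\theta$. Its predecessors are urgent or have $\hat d_j\le\theta$. □

Fix integers $0\le r\le s\le P$, where $r$ stands for the length of the pool. Define

$$f_j(c)=\begin{cases}[c-d_j]^+&\text{if } c\le s-r,\\ \varphi(c+r-d_j)&\text{if } c>s-r.\end{cases}$$

For sets $J$ of safe jobs and integers $0\le t\le t'\le P-r$, we define $V(J,t,t')$ recursively. Let $V(\emptyset,t,t')$ be $0$ if $t=t'$, and $\infty$ otherwise. If $J$ has longest job $\ell$, let $V(J,t,t')$ be the least of the following values, or $\infty$ if there is none:

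1. $V(J\setminus\{\ell\},t,t')$, provided that $\ell$ is slack;
2. $V(J',t,c-p_\ell)+f_\ell(c)+V(J'',c,t')$, where $c$ is an integer with $t+p_\ell\le c\le t'$, and $J\setminus\{\ell\}$ is split into an initial part $J'$ and a final part $J''$ with respect to $\prec_s$.

**Theorem 4.1.** For $Z=a+\mu X$ and integer $p_j$, the optimal value of (1) is

$$\min_{r,s}\ \{\varphi(s-d_0)+V(\{1,\dots,k\},0,P-r)\}. \tag{6}$$

An optimal schedule is found with $O(k^4P^5)$ real operations, including evaluations of $\exp$ and $\ln$. If job $0$ is required to come first, $O(k^4P)$ operations suffice.

**Proof.** A finite value in (6) arises from a sequence of length $P-r$ that omits only slack jobs. Insert the omitted jobs, followed by job $0$, behind those jobs of the sequence that end by time $s-r$. The omitted jobs end by time $s$ and are on time. Job $0$ starts by time $s$, and every other job costs what $f_j$ charges. So (6) is at least the optimum.

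Conversely, take the schedule of Lemma 4.1 with its values of $r$ and $s$. Suppose that $J$ consists of a block of (head, tail) and some pool jobs. If the longest job of $J$ is in the pool, use option 1. Otherwise, by (ii), the split of the block at this job extends to a split admitted in option 2. By induction, the recursion generates this schedule.

Each set $J$ that occurs consists of the jobs in an interval of $\prec_s$ up to some rank in length. There are $O(k^3)$ such sets. So each of the $O(P^2)$ pairs $(r,s)$ has $O(k^3P^2)$ states, with $O(kP)$ options per state. If job $0$ comes first, take $r=s=0$ and use Theorem 3.1 directly, with ties resolved as above. Option 1 then disappears, and $t'$ and $c$ are determined by the other arguments. □

For rational input, finite precision gives a schedule within $\varepsilon$ of the optimum in time polynomial in $P$, the input length and $\log(1/\varepsilon)$. Only the sorting of the $\hat d_j$ needs care. Raise the due dates one after another, each by at most $4k\delta$, so that the $\hat d_j$ are $\delta/2$ apart. This changes every cost by at most $4k^2\delta$.

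## 5 One Unsafe Job Suffices

From now on, $Z$ is fixed and bounded, with essential supremum $b$.

**Definition 5.1.** $Z$ is of *discrete type* if it takes finitely many values, at least two, and all its values and probabilities are rational. It is of *continuous type* if $b$ is rational and the following conditions hold:

- its distribution function is Lipschitz and nonconstant on some interval;
- $\mathbb P(Z>b-h)\ge h^{\kappa_0}$ for some $\kappa_0$ and all small $h>0$;
- for rational $u$, the value $\varphi(u)$ can be computed within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of $u$.

Uniform, triangular, beta and truncated exponential distributions with rational parameters are of continuous type.

Put $\psi(u)=\varphi(u-b)$. Then $\psi(u)=0$ for $u\le0$. Since $\psi(h)\ge\frac h2\,\mathbb P(Z>b-\frac h2)$, for both types there is an integer $\kappa$ with

$$\psi(h)\ge h^\kappa\qquad(0<h\le1/2). \tag{7}$$

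### 5.1 An Auxiliary Problem

An instance of the *period problem* consists of

- a set $J$ of items, with positive integer sizes $a_j$ and rational offsets $y_j$;
- a rational step $\Delta>0$;
- integer capacities $0=K_0\le K_1\le\dots\le K_T=A$, where $A=\sum a_j$.

An assignment $\tau:J\to\{1,\dots,T\}$ is *feasible* if, for each $t$, the items with $\tau(j)\le t$ have total size at most $K_t$. Its cost is

$$\Phi(\tau)=\sum_j\psi\big(y_j+\tau(j)\Delta\big).$$

Let $\Phi^*$ be the minimal cost of a feasible assignment. A family of instances is *small* if $T$, $A$, $\Delta$, the $|y_j|$, and a common denominator of $\Delta$ and the $y_j$ are polynomially bounded in $|J|$.

**Lemma 5.1.** Given an instance from a small family and $0<\varepsilon\le1/2$, one can construct an instance of (1) whose optimal value $F^*$ satisfies

$$\Phi^*\le F^*-\mathbf E(Z)\le\Phi^*+\varepsilon .$$

The upper bound is attained or beaten by a schedule that starts with job $0$. The construction time, the data and their common denominator are polynomially bounded in $|J|$ and $1/\varepsilon$.

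**Proof.** Choose an integer $U\ge b+1+\sum_j(|y_j|+T\Delta)$. Since $\psi(u)\le[u]^+$, we have $U\ge\mathbf E(Z)+\Phi^*+1$. Choose unit fractions $\zeta$ and $\eta$ with polynomially bounded denominators such that

$$\zeta\le\frac{\varepsilon}{|J|A},\qquad\eta<\frac{(\zeta/2)^{\kappa+1}}{U},\qquad\Delta/\eta\in\mathbb N .$$

The jobs are as follows.

- Job $0$ has due date $0$.
- Item $j$ becomes a job of length $\zeta a_j$ with due date $b+U-y_j$.
- For $t=1,\dots,T$ there is a group of *fillers*, each of length $\eta$ and with due date $b+U+t\Delta+\zeta K_{t-1}$. Group 1 has total length $U+\Delta$, and each other group has total length $\Delta$.

Behind job $0$, item $j$ costs $\psi(y_j+c_j-U)$, and a filler $i$ of group $t$ costs $\psi(c_i-U-t\Delta-\zeta K_{t-1})$.

Given a feasible $\tau$, process job $0$, group 1, the items of period 1, group 2, the items of period 2, and so on. All fillers cost zero, and $c_j\le U+\tau(j)\Delta+\zeta A$ for each item. This proves the upper bound.

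Now take an optimal schedule. Its cost is at most $U$. Job $0$ costs $s+\mathbf E(Z)$, so $s\le U$, and every job with $c_j>U$ is behind job $0$.

Fix $t$, and put $e_t=U+t\Delta+\zeta K_{t-1}+\zeta/2$. By (7), each filler $i$ of groups $1,\dots,t$ with $c_i>e_t$ costs at least $(\zeta/2)^\kappa$. These fillers therefore have total length at most $\eta U(2/\zeta)^\kappa<\zeta/2$. The remaining fillers of these groups occupy more than $U+t\Delta-\zeta/2$ time units before $e_t$. Hence the items with $c_j\le e_t$ have total length less than $\zeta(K_{t-1}+1)$, and so total size at most $K_{t-1}$.

For $t=1$, this shows that every item has $c_j>U+\Delta$. Let $\tau(j)$ be the largest $t\le T$ with $U+t\Delta\le c_j$. The items with $\tau(j)\le t-1$ have $c_j\le e_t$, so $\tau$ is feasible. Item $j$ costs at least $\psi(y_j+\tau(j)\Delta)$, which proves the lower bound. □

### 5.2 The Continuous Type

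**Lemma 5.2.** If $Z$ is of continuous type, it is NP-hard to determine $\Phi^*$ up to some inverse polynomial error on a small family.

**Proof.** We reduce from 3-Partition [6]. Given are positive integers $u_1,\dots,u_{3m}\le B$ with sum $mB$, where $B$ is polynomially bounded in $m$. The question is whether they can be divided into triples of sum $B$.

The derivative $\psi'$ is Lipschitz and nonconstant on some interval. Fix rational interior points $y^-<y^+$ of this interval and rationals $\lambda,\lambda'$ with

$$0<\psi'(y^-)<\lambda<\lambda'<\psi'(y^+).$$

Choose an integer $M>B$, $M=O(B)$, with $\lambda(M+B)/M\le\lambda'$. Put

$$a_j=M+u_j,\qquad T=m,\qquad K_t=t(3M+B).$$

Let $\Delta$ be a small unit fraction. By the intermediate value theorem, there is a multiple $y_j$ of $\Delta$ in $[y^-,y^+]$ with $\psi'(y_j)=\lambda a_j/M+O(\Delta)$. One is found by scanning the difference quotients of $\psi$ at these multiples, with $\psi$ evaluated within $\Delta^2$. All implied constants depend only on $Z$. Then

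$$\Phi(\tau)=\sum_j\psi(y_j)+\frac{\lambda\Delta}{M}\sum_ja_j\tau(j)+O(m^3\Delta^2).$$

Take for $1/\Delta$ a sufficiently large constant multiple of $m^3M$. The error term is then at most $\lambda\Delta/(4M)$ in absolute value.

For feasible $\tau$, the integer $\sum_ja_j\tau(j)$ satisfies

$$\sum_ja_j\tau(j)=\sum_{t=0}^{m-1}\ \sum_{\tau(j)>t}a_j\ \ge\ \sum_{t=0}^{m-1}(A-K_t).$$

Equality holds if and only if every period receives total size $3M+B$. As $M>B$, this means that every period receives three items whose $u_j$ sum to $B$. So yes- and no-instances are separated by a gap of $\lambda\Delta/(2M)$, whose location can be computed with sufficient accuracy. □

### 5.3 The Discrete Type

Here $\psi$ has only finitely many slopes, so the slopes cannot be matched to the sizes. We use instead the fact that $\psi$ is linear on an interval of fixed length.

**Lemma 5.3.** If $Z$ is of discrete type, it is NP-hard to determine $\Phi^*$ up to some inverse polynomial error on a small family.

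**Proof.** We reduce from Independent Set [6]. Let a graph have vertices $1,\dots,w$ and $m\ge1$ edges, and let $1\le h\le w$. The first step repeats the vertex set once per edge, an idea used for interval packing problems in [1, 3].

(a) *Sliding windows.* Put $S=mw$. Position $i=(r-1)w+v$ represents vertex $v$ in round $r$. Let $\delta_i=4$ if $v$ belongs to the $r$th edge, and $\delta_i=3$ otherwise. For $1\le t\le S+w$, define the window

$$W_t=\{i\in\{1,\dots,S\}:\ t-w<i\le t\}.$$

The window is *full* if $w\le t\le S$. For a full window, put $\beta_t=3h+1$ if $w$ divides $t$, and $\beta_t=3h+2$ otherwise. For the other windows, put $\beta_t=\sum_{i\in W_t}\delta_i$.

Call $\xi\in\{0,1\}^S$ *admissible* if $\sum_{i\in W_t}\delta_i\xi_i\le\beta_t$ for all $t$. Let $\nu_i\le w$ be the number of full windows containing $i$, and let $Q$ be the maximum of $\sum\nu_i\xi_i$ over admissible $\xi$.

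An admissible $\xi$ has at most $h$ ones in each full window, so $Q\le h(S-w+1)$. If equality holds, each full window has exactly $h$ ones. Then $\xi$ has period $w$ and repeats a set of $h$ vertices. The constraint at $t=rw$ says that this set does not contain both ends of the $r$th edge.

Conversely, repeating an independent set of size $h$ gives an admissible $\xi$, since a window meets at most two rounds, and only one if $w$ divides $t$. Hence $Q=h(S-w+1)$ if and only if there is an independent set of size $h$.

(b) *The items.* Let $b$ and $b-D$ be the two largest values of $Z$, with probabilities $q$ and $q'$. Put $q_0=\min(q,q')$ and $\chi(u)=\psi(u)-qu$. Then

$$\chi(u)=-qu\ \ (u\le0),\qquad\chi(u)=0\ \ (0\le u\le D),\qquad\chi(u)\ge q'(u-D)\ \ (u\ge D). \tag{8}$$

Define

$$T=S+w,\quad\Delta=\frac Dw,\quad\gamma=\frac{q_0\Delta}{4wS},\quad R=4S+1,\quad M=R(S^2+S+1).$$

Each position $i$ gives two items:

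| Item | Size | Offset |
|---|---|---|
| light | $M-Ri$ | $-i\Delta-\gamma\nu_i$ |
| heavy | $M-Ri+\delta_i$ | $-i\Delta$ |

Call an assignment *regular* if, for every $i$, one of these two items goes to period $i$ and the other to period $i+w$. Put $\xi_i=1$ if the heavy item goes to period $i$, and $\xi_i=0$ otherwise.

Let $n_t$ be the number of items in periods $1,\dots,t$ under a regular assignment, and $\sigma_t$ the sum of their positions. Neither depends on $\xi$. Set $K_0=0$ and

$$K_t=Mn_t-R\sigma_t+\Big(\sum_{i\le t-w}\delta_i+\beta_t\Big).$$

The bracket lies in $[0,4S]$. We have $K_T=A$ and $K_t-K_{t-1}\ge M-2RS-4S>0$.

A regular assignment is feasible if and only if $\xi$ is admissible. By (8), its cost is

$$\Phi_0+q\gamma\sum_i\nu_i(1-\xi_i),\qquad\text{where }\ \Phi_0=q\sum_jy_j+q\Delta\sum_i(2i+w). \tag{9}$$

This is at most $\Phi_0+q_0\Delta/4$.

(c) *Every feasible $\tau$ with $\Phi(\tau)<\Phi_0+q_0\Delta/2$ is regular.* Let $i(j)$ be the position of item $j$, and define $n_t'$ and $\sigma_t'$ for $\tau$ as above. Feasibility implies

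$$Mn_t'-R\sigma_t'\le Mn_t-R\sigma_t+4S. \tag{10}$$

Since $\sigma'_t\le S^2+S$, this gives $n_t'\le n_t$ for all $t$. Now

$$\Phi(\tau)=q\sum_jy_j+q\Delta\sum_j\tau(j)+\sum_j\chi\big(y_j+\tau(j)\Delta\big),\qquad\sum_j\tau(j)=\sum_{t=0}^{T-1}(2S-n_t').$$

As $\chi\ge0$, a single strict inequality $n_t'<n_t$ would give $\Phi(\tau)\ge\Phi_0+q\Delta$. So $n_t'=n_t$ for all $t$.

Put $z_j=\tau(j)-i(j)$. If $z_j$ were outside $[0,w]$, the $\chi$-term of item $j$ would be at least $q_0\Delta/2$ by (8). So $0\le z_j\le w$ for all $j$.

From (10) and $R>4S$ we now get $\sigma_t'\ge\sigma_t$. Therefore

$$\sum_ji(j)\tau(j)=\sum_{t=0}^{T-1}(\sigma_T-\sigma_t')$$

is at most its value for a regular assignment. The sums $\sum\tau(j)$ and $\sum\tau(j)^2$ equal their regular values, because $n'_t=n_t$. Hence

$$\sum_jz_j(w-z_j)=w\sum_j\big(\tau(j)-i(j)\big)-\sum_j\tau(j)^2-\sum_ji(j)^2+2\sum_ji(j)\tau(j)$$

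is at most its regular value, which is $0$. Every term on the left is nonnegative, so $z_j\in\{0,w\}$ for all $j$.

Period $t$ thus contains only items of positions $t$ and $t-w$, and it contains the regular number of items. By induction on $t\le S$, exactly one item of position $t$ goes to period $t$. This proves (c).

The vector $\xi=0$ is admissible, so (9) and (c) give

$$\Phi^*=\Phi_0+q\gamma\Big(\sum_i\nu_i-Q\Big).$$

By (a), yes- and no-instances are separated by a gap of $q\gamma$. The family is small. □

### 5.4 The Result and Two Consequences

**Theorem 5.1.** For every fixed $Z$ of discrete or continuous type, problem (1) is strongly NP-hard. More precisely, it is NP-hard to determine the optimal value up to some inverse polynomial error, even if the $p_j$, the $d_j$ and their common denominator are polynomially bounded in $k$. In particular, there is no fully polynomial approximation scheme unless P = NP. The same holds if job $0$ is required to come first.

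**Proof.** Apply Lemma 5.1 to the instances of Lemma 5.2 or 5.3, with $\varepsilon$ at most a quarter of the gap. The optimal value is polynomially bounded, and the cost of a given schedule can be evaluated to inverse polynomial accuracy. So an approximation scheme would decide the gap. □

Multiplying by the common denominator $N$ gives the same statement for integer data and an unsafe job of length $NZ$.

**Corollary 5.1** ("Two scenarios suffice"). For each fixed $n\ge2$, the inner sampling problem of [7],

$$\min_x\ \frac1n\sum_{i=1}^nf(x,\omega_i),$$

where $f(x,\omega_i)$ is the total tardiness in scenario $\omega_i$, is strongly NP-hard. This holds even if all weights are one and the scenarios differ in the processing time of a single job.

**Proof.** Take $Z$ uniformly distributed on $\{1,\dots,n\}$. □

For $n=1$ and unit weights, Lawler's algorithm applies. So in the unweighted case, the first improvement of the lower bound in [7] already changes the complexity of computing it.

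**Corollary 5.2.** For each fixed rational $\alpha>1$, the deterministic problem $1\,||\sum T_j^\alpha$ is strongly NP-hard.

**Proof.** Let $\mathbb P(Z>1-u)=u^{\alpha-1}$ for $0\le u\le1$. Then $Z$ is of continuous type with $b=1$, and $\psi(u)\le([u]^+)^\alpha/\alpha$, with equality for $u\le1$. Use the interval $[1/4,1/2]$ in Lemma 5.2. In the instance of Lemma 5.1, delete job $0$ and lower all due dates by $1$.

Every sequence then has $\frac1\alpha\sum T_j^\alpha\ge\Phi^*$, as one sees by putting job $0$ back in front. In the sequence used for the upper bound, no tardiness exceeds $1$, so $\frac1\alpha\sum T_j^\alpha\le\Phi^*+\varepsilon$. The gap is preserved. □

## 6 Conclusion

The difficulty of the SSMTTP is not merely inherited from the deterministic problem. With unit weights, one job whose length depends on a coin flip, or is uniformly distributed, already causes strong NP-hardness. The shifted exponential distributions are the only nonconstant ones that preserve Lawler's decomposition in the sense of Definition 2.1, and for them the problem with one unsafe job remains pseudo-polynomial.

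The characterization of decomposability covers all distributions of finite mean, but the complexity classification is not complete. Our reduction relies on the upper end of the support. It says nothing about unbounded non-exponential distributions, such as the Erlang or lognormal distributions. We also do not know whether a pseudo-polynomial algorithm exists for two exponential jobs.
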